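# Disjunctive Answer Set Solvers with Learning via Refutation Formulas

Claude

*Autonomous unpublished manuscript*

**Abstract.** Solvers for disjunctive answer set programs have two layers: one generates candidate models and the other tests their stability. Since the existence of a stable model is $\Sigma^P_2$-complete, the second layer is usually considered indispensable. In this paper we add clause learning to the clausal two-layer transition system of Brochenin, Lierler and Maratea, and we measure solvers by their shortest runs, that is, under ideal heuristics. In this measure the test layer can be removed. From a program and a bound $t$ we build a CNF formula, of size polynomial in $t$ and in the size of the program, on which a single clause-learning SAT solver reproduces the outcome of any two-layer run of length $t$ with polynomial overhead. For programs without stable models, one polynomial-size formula independent of $t$ suffices, and the shortest runs of the two solvers are polynomially related in both directions. This formula can be unsatisfiable although the program has a stable model, but then all its resolution refutations are exponentially long.

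We give two applications. First, a problem has a polynomial-time disjunctive encoding with polynomially long runs on all instances if and only if it has such a SAT encoding. Second, consider any fixed disjunctive encoding of Hamiltonicity, perfect matching or parity that uses no order, arithmetic, function symbols or aggregates. For large $n$, its full instantiation requires runs of length $2^{n^{\Omega(1)}}$ on one of the graphs $K_{n,n}$ and $K_{n,n+1}$. No complexity assumption is used.

**Keywords:** Answer Set Programming, Abstract Solvers, Clause Learning, Proof Complexity

## 1 Introduction

In answer set programming (ASP), a search problem is described by a logic program whose stable models are its solutions. When rules may have disjunctive heads (Gelfond and Lifschitz 1991), deciding whether a stable model exists is $\Sigma^P_2$-complete (Eiter and Gottlob 1995). The solvers DLV, GNT, CMODELS, CLASP and WASP all respond to this complexity with two cooperating search procedures. A generate layer proposes candidates, and a test layer looks for evidence that a candidate is not stable.

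Brochenin, Lierler and Maratea (2016) described this architecture by transition systems in the style of Nieuwenhuis et al. (2006). Their template covers solvers with plain backtracking, and they left its extension to learning as future work. They also showed that work can be moved between the components of a solver: the propagators in the generate layer of DLV can be exchanged for unit propagation on a suitable formula.

We ask whether the entire test layer can be exchanged for a formula. The usual answer is negative, because a polynomial-time equisatisfiable translation into SAT would give $\Sigma^P_2=\mathrm{NP}$. That argument, however, concerns all programs, including those that no solver can finish. It leaves open whether two layers can quickly solve anything that one layer cannot.

In this paper we define a two-layer graph with learning, backjumping, restarts, tests on partial assignments, and a tester that keeps its clauses between calls. We prove the following about its shortest runs.

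1. **The test layer can be replaced by clauses** (Theorem 1, Corollaries 1 and 2). Given a bound on the length of a run, one SAT solver reproduces its outcome with polynomial overhead. On programs without stable models, the two-layer solver is polynomially equivalent to a SAT solver on a polynomial-size formula that does not depend on any such bound.
2. **Disjunctive encodings have no superpolynomial advantage over the best SAT encodings** in the following sense (Theorem 2). Among polynomial-time encodings, the two kinds admit polynomially long runs, on both positive and negative instances, for exactly the same problems.
3. **Some simple problems are hard under every order-free encoding** (Theorem 3, Corollary 3). Take a function-free program without aggregates whose only comparisons are $=$ and $\neq$. If the answer changes when $n$ interchangeable constants become $n+1$, then one of the two full instantiations needs exponentially long runs, provided that they have polynomial size and boundedly many variables per rule. An encoding can move this cost between the layers, but cannot avoid it.

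The replacement formula says that the test has a short resolution refutation. Formulas of this kind were studied by Pudlák (2003) and by Atserias and Müller (2020), and we build on their arguments. The main technical step is to recover a complete two-layer run from an arbitrary refutation of such a formula.

Our results concern the existence of short runs, and we do not claim that current heuristics find them. Lower bounds on shortest runs, of course, hold for all heuristics. We model clausal layers only, so preprocessing, aggregates and the non-clausal layers of GNT are outside our scope.

Section 2 contains preliminaries. Section 3 defines the two-layer solver with learning, and Section 4 removes its test layer. Section 5 gives the applications. All proofs are in Section 6, and Section 7 discusses future and related work.

## 2 Preliminaries

### 2.1 Formulas, Resolution, and Logic Programs

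**Formulas.** A *clause* is a set of literals, read as a disjunction, and $\bot$ is the empty clause. A *CNF formula* $F$ is a finite set of clauses. We write $|F|$ for its number of clauses and $\|F\|$ for its total size. The complement of a literal $\ell$ is $\overline\ell$. An *assignment to* a set $X$ of atoms is a consistent and complete set of literals over $X$. A set of literals *satisfies* a clause if it contains one of its literals, and *falsifies* it if it contains the complements of all of them.

**Resolution.** A clause $E$ *follows* from clauses $C$ and $D$ if
$$E\supseteq (C\setminus\{x\})\cup(D\setminus\{\neg x\})$$
for some atom $x$. If equality holds, $x\in C$ and $\neg x\in D$, then $E$ is their *resolvent*. Taking $C=D$ shows that every superset of a clause follows from it.

A *derivation* from $F$ is a sequence of clauses, each of which contains a clause of $F$, is a tautology, or follows from two earlier clauses. A *refutation* is a derivation of $\bot$. By $\mathrm{res}(F)$ we denote the least length of a refutation, which is $\infty$ if $F$ is satisfiable. We use three standard facts.

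- A refutation can be made *plain* without increasing its length. This means that no clause is a tautology, and each clause belongs to $F$ or is a resolvent of earlier clauses.
- Substituting truth values for atoms does not increase the length of a derivation.
- An unsatisfiable formula over $X$ has a refutation of length less than $2^{|X|+1}$.

**Logic programs.** A *program* $\Pi$ is a finite set of rules $r$ of the form $H(r)\leftarrow B(r)$. The head $H(r)$ is a disjunction of atoms. The body $B(r)$ is identified with a conjunction of literals, and $B^+(r)$ is the set of its positive atoms. We assume that $\Pi$ has at least one atom.

A set $U$ of atoms is *unfounded* on an assignment $M$ if every rule $r$ with $H(r)\cap U\ne\emptyset$ meets one of these conditions:

1. $B(r)$ is false in $M$;
2. $B^+(r)\cap U\neq\emptyset$;
3. some atom of $H(r)\setminus U$ is true in $M$.

A classical model $M$ of $\Pi$ is *stable* if and only if no set unfounded on $M$ contains an atom true in $M$ (Leone et al. 1997). We need no other description of stable models.

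### 2.2 Abstract DPLL with Learning

For a CNF formula $F$, the graph $DPL_F$ has the nodes $\mathit{Failstate}$, $Ok(L)$ and $(L,\Gamma)$. Here $L$ is a string of distinct literals and $\Gamma$ is a set of learned clauses, both over the atoms of $F$. The initial node is $(\emptyset,\emptyset)$. The edges are given by the following rules.

| Rule | Transition | Condition |
|---|---|---|
| Unit | $(L,\Gamma)\Rightarrow(L\ell,\Gamma)$ | $\ell\notin L$, $C\vee\ell\in F\cup\Gamma$, and $L$ falsifies $C$ |
| Decide | $(L,\Gamma)\Rightarrow(L\ell,\Gamma)$ | neither $\ell$ nor $\overline\ell$ is in $L$ |
| Learn | $(L,\Gamma)\Rightarrow(L,\Gamma\cup\{E\})$ | $E$ is a resolvent of two clauses of $F\cup\Gamma$ |
| Undo | $(LL',\Gamma)\Rightarrow(L,\Gamma')$ | $\Gamma'\subseteq\Gamma$ |
| Conclude | $(L,\Gamma)\Rightarrow\mathit{Failstate}$ | $\bot\in F\cup\Gamma$ |
| Success | $(L,\Gamma)\Rightarrow Ok(L)$ | $L$ is a model of $F$ |

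Conflict analysis is a sequence of Learn steps. A backjump is Undo followed by Unit. Restarts and forgetting are instances of Undo.

A *run* is a path from the initial node to some $Ok(L)$, in which case it is *accepting*, or to $\mathit{Failstate}$, in which case it is *rejecting*. A satisfiable formula has an accepting run of length at most $\|F\|+1$. For an unsatisfiable formula, the length of a shortest rejecting run lies between $\mathrm{res}(F)-|F|$ and $\mathrm{res}(F)+1$.

The rule Learn is more liberal than conflict-driven learning, but this matters only polynomially. With restarts, ideal decisions and no clause deletion, conflict-driven SAT solvers polynomially simulate resolution (Pipatsrisawat and Darwiche 2011).

## 3 A Two-Layer Abstract Solver with Learning

### 3.1 The Two-Layer Graph

To let the generate layer learn from a failed test, we record which literal of the candidate is responsible for each clause of the test.

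**Definition 1.** A *pair* $(G,T)$ consists of a CNF formula $G$ and a list $T$ of *guarded clauses*
$$\gamma_1:C_1,\quad\dots,\quad\gamma_K:C_K .$$
Each *guard* $\gamma_k$ is a literal or $\top$, and each $C_k$ is a clause. Let $X$ be the set of atoms occurring in $G$ or in a guard, and $Y$ the set of atoms occurring in $C_1,\dots,C_K$. We require $Y$ to be nonempty and disjoint from $X$. The *size* of the pair is $\|G\|+\|T\|$.

For an assignment $M$ to $X$, the *test* of $M$ is the formula
$$T[M]=\{C_k\mid \gamma_k\text{ is true in }M\}.$$
We call $M$ a *solution* if it is a model of $G$ and $T[M]$ is unsatisfiable. We also view $T$ as the CNF formula with the clauses $\overline{\gamma_k}\vee C_k$, omitting $\overline{\gamma_k}$ when $\gamma_k=\top$.

An assignment $W$ to $Y$ is *admissible* if it satisfies every $C_k$ with guard $\top$. Its *nogood*, written as a clause, is
$$N(W)=\{\gamma_k\mid W\text{ falsifies }C_k\}.$$
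Let $N(T)$ be the set of nogoods of all admissible assignments. It may be exponentially large. An assignment $W$ satisfies $T[M]$ exactly when it is admissible and $M$ falsifies $N(W)$. Hence the solutions are exactly the models of $G\cup N(T)$.

The graph $DPL^2_{G,T}$ has the nodes $\mathit{Failstate}$, $Ok(L)$, $(L,\Gamma;R,\Delta)_{\mathcal L}$ and $(L,\Gamma;R,\Delta)_{\mathcal R}$. Here $L$ and $\Gamma$ are over $X$, the string $R$ is over $Y$, and $\Delta$ is over $X\cup Y$. The initial node is $(\emptyset,\emptyset;\emptyset,\emptyset)_{\mathcal L}$. There are three groups of rules.

*Left-rules.* Under the label $\mathcal L$, the rules Unit, Decide, Learn, Undo and Conclude act on $(L,\Gamma)$ with the formula $G$.

*Right-rules.* Under the label $\mathcal R$, the rules Unit, Decide, Learn and Undo act on $(R,\Delta)$ with the formula $T$. The rule Unit may also use the literals of $L$. A further rule, Accept, leads to $Ok(L)$ if $L$ is an assignment to $X$ that satisfies $G$ and falsifies a clause of $T\cup\Delta$.

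*Crossing-rules.* The rule Cross switches the label and empties $R$, and is always applicable. The rule Refine is
$$(L,\Gamma;R,\Delta)_{\mathcal R}\Rightarrow(L,\Gamma\cup\{N(R)\};\emptyset,\Delta)_{\mathcal L},$$
and applies if $R$ is an admissible assignment and $L$ falsifies $N(R)$.

Thus a test may be started on a partial assignment and abandoned at any time, and both layers may keep what they learn. Runs are defined as before.

**Proposition 1.** *For any pair $(G,T)$:*

*(a) If there is a rejecting run of length $t$, then $\mathrm{res}(G\cup N(T))\le t+|G|$. If there is no solution, then there is a rejecting run of length at most $(|X|+|Y|+3)\,\mathrm{res}(G\cup N(T))+1$.*

*(b) If a run of length $t$ ends in $Ok(M)$, then $M$ is a solution and $\mathrm{res}(T[M])\le t+K$. For every solution $M$, some run of length at most $|X|+\mathrm{res}(T[M])+2$ ends in $Ok(M)$.*

### 3.2 The Pair of a Disjunctive Program

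For a rule $r$, let $\mathcal A(r)$ consist of $H(r)$ and its singleton subsets. For $A\in\mathcal A(r)$, a new atom $\sigma_{r,A}$ stands for the conjunction of $B(r)$ and the literals $\neg b$ with $b\in H(r)\setminus A$.

The formula $G_\Pi$ consists of the usual clauses defining each $\sigma_{r,A}$, together with
$$\neg\sigma_{r,H(r)}\vee H(r)\quad\text{for each rule }r,\qquad
\neg a\vee\bigvee_{r:\,a\in H(r)}\sigma_{r,\{a\}}\quad\text{for each atom }a .$$
This is a clausified completion, as in CMODELS. Its models restrict to classical models of $\Pi$, and every stable model of $\Pi$ extends to a model of $G_\Pi$.

The list $T_\Pi$ describes an unfounded set $U$. It is modeled on the tests of Koch et al. (2003) and Gebser et al. (2013). The atom $u_a$ says that $a\in U$. The atom $v_a$ selects a true atom of $U$, the atom $h_a$ selects a true atom outside $U$, and $f_{r,A}$ selects a false $\sigma_{r,A}$. The guarded clauses are
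$$
\begin{array}{ll}
\top:\ \bigvee_a v_a, & \\
\top:\ \neg v_a\vee u_a, & \neg a:\ \neg v_a,\\
\top:\ \neg h_a\vee\neg u_a, & \neg a:\ \neg h_a,\\
\top:\ \neg f_{r,A}\vee\neg u_b\quad(b\in H(r)\setminus A), \qquad & \sigma_{r,A}:\ \neg f_{r,A},
\end{array}
$$
and, for every rule $r$ and every $a\in H(r)$,
$$\top:\ \neg u_a\vee\bigvee_{b\in B^+(r)}u_b\vee\bigvee_{b\in H(r)}h_b\vee\bigvee_{A\in\mathcal A(r)}f_{r,A}.\tag{1}$$
We write $DPL^2_\Pi$ for the graph of the pair $(G_\Pi,T_\Pi)$.

**Proposition 2.** *The stable models of $\Pi$ are exactly the restrictions to the atoms of $\Pi$ of the solutions of $(G_\Pi,T_\Pi)$.*

The members of $N(T_\Pi)$ are loop nogoods of the kind learned by CLASP and WASP. Each names a true atom of a set $U$ and, for every rule that could support $U$ from outside, a reason why it does not. For instance, consider the program
$$a\leftarrow c,\qquad b\leftarrow c,\qquad c\leftarrow a,b,\qquad a\vee b\leftarrow$$
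and the candidate in which $a$, $b$ and $c$ are true. Its test is satisfied by making exactly $u_b,u_c,v_c,h_a$ true. The resulting nogood is $\neg c\vee\neg a$.

## 4 Removing the Test Layer

### 4.1 Refutation Formulas

Fix a pair $(G,T)$ and an integer $s\ge1$. We describe a refutation of the test that is written on the *lines* $1,\dots,s$. The set of *justifications* of line $i$ is
$$J_i=\{1,\dots,K\}\cup\{(y,p,q)\mid y\in Y,\ 1\le p,q<i\}.$$
A number $k$ refers to the clause $C_k$. A triple refers to an inference on $y$ from the *premises* $p$ and $q$.

We use three kinds of new atoms. The atom $e_i$ says that line $i$ is in use. The atom $d_{i,\ell}$ says that line $i$ contains the literal $\ell$ over $Y$. The atom $j_{i,\tau}$ says that line $i$ is justified by $\tau\in J_i$.

**Definition 2.** The formula $\mathrm{Ref}_s(T)$ consists of the following clauses, for all lines $i$, all $k\le K$, all $\tau=(y,p,q)\in J_i$ and all literals $\ell$ over $Y$:
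$$
\begin{array}{lll}
\text{(R1)} & \neg e_i\vee\bigvee_{\tau'\in J_i}j_{i,\tau'} & \\
\text{(R2)} & \neg e_i\vee\neg j_{i,k}\vee\gamma_k & \text{if }\gamma_k\neq\top\\
\text{(R3)} & \neg e_i\vee\neg j_{i,k}\vee d_{i,\ell} & \text{if }\ell\in C_k\\
\text{(R4)} & \neg e_i\vee\neg j_{i,\tau}\vee e_p,\quad \neg e_i\vee\neg j_{i,\tau}\vee e_q & \\
\text{(R5)} & \neg e_i\vee\neg j_{i,\tau}\vee\neg d_{p,\ell}\vee d_{i,\ell} & \text{if }\ell\neq y\\
 & \neg e_i\vee\neg j_{i,\tau}\vee\neg d_{q,\ell}\vee d_{i,\ell} & \text{if }\ell\neq\neg y\\
\text{(R6)} & e_s,\quad \neg d_{s,\ell}. &
\end{array}
$$
We put $F_s=G\cup\mathrm{Ref}_s(T)$.

The formula $F_s$ is computable in time polynomial in $s$ and the size of the pair. Only the clauses (R2) connect the candidate with the refutation.

### 4.2 One Layer versus Two

Our main result says that the polynomially many clauses $\mathrm{Ref}_s(T)$ are as useful to resolution as the exponentially many nogoods $N(T)$. Below an exponential threshold, they are also no more useful.

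**Theorem 1.** *For any pair $(G,T)$ and any $s\geq1$:*

*(a) An assignment $M$ to $X$ extends to a model of $F_s$ if and only if $M$ satisfies $G$ and $\mathrm{res}(T[M])\le s$.*

*(b) $\mathrm{res}(F_s)\le O(sK+s^3|Y|^2)\cdot\mathrm{res}(G\cup N(T))$.*

*(c) If $F_s$ has a refutation of length $S$ and $s>4|Y|(K+1)(\log_2S+2)$, then*
$$\mathrm{res}(G\cup N(T))\le (K+1)^2S^2 .$$

**Corollary 1.** *Let $(G,T)$ be a pair of size $m$. If $DPL^2_{G,T}$ has a run of length at most $t$, then $DPL_{F_{t+K}}$ has a run with the same outcome whose length is polynomial in $m$ and $t$. In the accepting case, the model found extends the solution found.*

The outcome is preserved: rejection becomes unsatisfiability, with a short refutation. A generic Cook–Levin encoding of the statement "there is an accepting run of length $t$" does not come with short refutations. For rejecting runs, moreover, the formula need not depend on $t$.

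**Corollary 2.** *There are a polynomial $p$ and a polynomial-time map from programs $\Pi$ to CNF formulas $F_\Pi$ with the following properties.*

*(a) Every model of $F_\Pi$ restricts to a stable model of $\Pi$.*

*(b) If $\Pi$ has no stable model, then the lengths $t_1$ and $t_2$ of the shortest rejecting runs of $DPL_{F_\Pi}$ and $DPL^2_\Pi$ satisfy*
$$t_1\le p(\|\Pi\|)\,t_2\qquad\text{and}\qquad t_2\le p(\|\Pi\|)\,t_1^2 .$$

*(c) If $\Pi$ has a stable model, then $\mathrm{res}(F_\Pi)>2^{\|\Pi\|}$.*

There is no conflict with $\Sigma^P_2$-completeness. If all stable models of $\Pi$ have hard tests, then $F_\Pi$ is unsatisfiable, but by (c) the SAT solver needs exponential time to discover this. A model of $F_\Pi$ can always be trusted, and so can a refutation of length at most $2^{\|\Pi\|}$.

Theorem 1 is not specific to unfounded sets. Take any family of clauses over $X$ that is recognized by a nondeterministic circuit, where the input $z_\ell$ says that $\ell$ belongs to the clause. Let $T$ consist of the guarded clauses $\ell:\neg z_\ell$ and, with guard $\top$, clauses stating that the circuit accepts. Then $N(T)$ is exactly the given family. The theorem thus applies to any propagator whose explanations use no new atoms and can be recognized in NP.

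## 5 Applications

**Comparing encodings.** A *problem* consists of two disjoint sets of strings, its positive and its negative instances. They need not exhaust all strings. An *encoding* is a polynomial-time map from strings to CNF formulas, to programs, or to pairs. It is *efficient* if, in the corresponding graph, every positive instance has an accepting run and every negative instance has a rejecting run, of length polynomial in the length of the instance.

**Theorem 2.** *For any problem, the following are equivalent:*

1. *it has an efficient encoding by disjunctive programs;*
2. *it has an efficient encoding by pairs;*
3. *it has an efficient encoding by CNF formulas.*

By item 2, no other polynomial-time choice of a clausal generator and a guarded test enlarges this class of problems.

**A lower bound for all order-free encodings.** In practice, an encoding is a program with variables. We call such a program $Q$ *order-free* if it has no function symbols or aggregates, and its only built-in predicates are $=$ and $\neq$, used in bodies. Constants, facts, disjunction, negation and recursion are unrestricted.

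By $Q[n]$ we denote the full instantiation of $Q$ over its own constants and $n$ *new constants*. Comparisons are evaluated in the process: an instance with a false comparison is dropped, and true comparisons are deleted.

**Theorem 3.** *There are constants $\delta>0$ and $n_0$ with the following property. Let $Q$ be an order-free program with at most $\kappa\ge1$ variables per rule, and let $n\ge\max(n_0,3\kappa)$. Suppose that exactly one of $Q[n]$ and $Q[n+1]$ has a stable model. Then in one of the graphs $DPL^2_{Q[n]}$ and $DPL^2_{Q[n+1]}$ every run has length at least*
$$2^{n^\delta}/(m\,n^\kappa),$$
*where $m$ is the total size of the pairs of the two programs.*

Both programs have to be considered, because disjunction can make rejection easy. Let $Q$ consist of the following rules for $i\le n$, where inequalities restrict $V$ and $Z$ to the new constants:
$$
\begin{array}{ll}
in(V,c_1)\vee\dots\vee in(V,c_n)\leftarrow, \qquad & bad\leftarrow in(V,c_i),\,in(Z,c_i),\,V\ne Z,\\
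in(V,c_i)\leftarrow bad, & \leftarrow \mathit{not}\ bad .
\end{array}
$$
The program $Q[n]$ is rejected after one test, which finds a placement of $n$ pigeons in $n$ holes. The exponential cost appears only when the stable model of $Q[n+1]$ has to be confirmed.

**Corollary 3.** *Consider one of these graph properties: having a Hamiltonian cycle, having a perfect matching, or having an even number of vertices. Let $P$ be a fixed order-free program that, together with the vertex and edge facts of any graph, has a stable model exactly when the graph has the property. Then for every sufficiently large $n$, on the full instantiation for one of the graphs $K_{n,n}$ and $K_{n,n+1}$, every run of the two-layer solver has length at least $2^{n^{\delta/2}}$.*

Some restriction on the language is necessary. Given a successor relation on the vertices, a stratified program decides their parity by propagation.

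## 6 Proofs

### 6.1 Proofs of Propositions 1 and 2

*Proof of Proposition 1.* (a) Given a rejecting run, list the clauses of $G$ and then all clauses ever added to $\Gamma$, in order. This is a derivation from $G\cup N(T)$ that contains $\bot$.

Conversely, replay a shortest plain refutation of $G\cup N(T)$. A clause of $G$ needs no step, and a resolvent needs one Learn step. To obtain a nogood $N(W)$, decide the complements of its literals, cross, decide the literals of $W$, apply Refine, and empty $L$ by Undo. This takes at most $|X|+|Y|+3$ steps. Finish with Conclude.

(b) The clauses of $T$, followed by all clauses ever added to $\Delta$, form a derivation of length at most $K+t$. It contains a clause falsified by $M$. Substituting $M$ yields a refutation of $T[M]$.

Conversely, decide the literals of a solution $M$ and cross. Replay a shortest plain refutation of $T[M]$ on the corresponding clauses of $T$. Every clause acquires only complements of guards true in $M$. So $M$ falsifies the last clause, and Accept applies. ∎

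*Proof of Proposition 2.* Let $M$ be a model of $G_\Pi$. It suffices to show that $T_\Pi[M]$ is satisfiable if and only if some set unfounded on $M$ contains a true atom.

Let $W$ satisfy $T_\Pi[M]$, and put $U=\{a\mid u_a\in W\}$. Some $v_a$ is true, and then $a\in U$ and $a$ is true in $M$. Consider a rule $r$ with an atom of $U$ in its head. By (1), one of three cases applies.

- The set $B^+(r)$ meets $U$.
- Some $h_b$ with $b\in H(r)$ is true. Then $b$ is true in $M$ and $b\notin U$.
- Some $f_{r,A}$ is true. Then $\sigma_{r,A}$ is false in $M$, and $H(r)\setminus A$ is disjoint from $U$. So $B(r)$ is false, or an atom of $H(r)\setminus U$ is true.

Hence $U$ is unfounded.

Conversely, let $U$ be unfounded and contain a true atom. Make true exactly the following atoms: $u_a$ for $a\in U$, $v_a$ for true $a\in U$, $h_a$ for true $a\notin U$, and $f_{r,H(r)}$ for rules $r$ with a false body. This assignment satisfies $T_\Pi[M]$. ∎

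### 6.2 Proof of Theorem 1

Throughout this subsection, $Y=\{y_1,\dots,y_n\}$.

*Statement (a).* Take a model of $F_s$ extending $M$, and let $D_i=\{\ell\mid d_{i,\ell}\text{ is true}\}$. By (R1), each line $i$ in use has a justification. If it is a number $k$, then $C_k\in T[M]$ by (R2), and $C_k\subseteq D_i$ by (R3). If it is $(y,p,q)$, then $p$ and $q$ are in use by (R4), and $D_i$ follows from $D_p$ and $D_q$ by (R5). By (R6), the lines in use form a refutation of $T[M]$.

Conversely, write a plain refutation of $T[M]$ of length at most $s$ on the last lines, and make all atoms $e_i$, $d_{i,\ell}$, $j_{i,\tau}$ of the other lines false. Together with $M$, this satisfies $\mathrm{Ref}_s(T)$.

*Statement (b).* It suffices to derive each nogood $N(W)$ from $\mathrm{Ref}_s(T)$ in $O(sK+s^3n^2)$ steps. Following Pudlák (2003), we show line by line that $W$ satisfies the encoded clauses, unless a guard in $N(W)$ is true. That is, for $i=1,\dots,s$ we derive
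$$P_i=N(W)\vee\neg e_i\vee\bigvee_{\ell\in W}d_{i,\ell}.$$
We first derive $P_i\vee\neg j_{i,\tau}$ for every $\tau\in J_i$.

- Let $\tau=k$, where $W$ satisfies $C_k$. Then this clause contains a clause (R3).
- Let $\tau=k$, where $W$ falsifies $C_k$. Since $W$ is admissible, $\gamma_k\ne\top$. As $\gamma_k\in N(W)$, the clause contains a clause (R2).
- Let $\tau=(y,p,q)$. If $\neg y\in W$, then every $\ell\in W$ differs from $y$. Resolve $P_p$ with (R4) on $e_p$, and with the $n$ clauses (R5) on the atoms $d_{p,\ell}$ for $\ell\in W$. If $y\in W$, do the same with $q$.

Resolving these clauses with (R1) gives $P_i$. Each line costs $O(K+s^2n^2)$ steps. Finally, resolving $P_s$ with (R6) gives $N(W)$.

*Statement (c).* We first explain the idea. After a random restriction, each clause of a short refutation of $F_s$ speaks about only a few lines. On so few lines we can pretend that the encoded refutation is the complete binary tree over $Y$, as Atserias and Müller (2020) do. At a leaf $W$ of this tree, the pretence requires a true guard whose clause is falsified by $W$. The nogood $N(W)$ states that there is one. We keep track of the guards required, and we make the restriction sparse enough that only polynomially many combinations of them occur.

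Fix a plain refutation of $F_s$ with at most $S$ clauses. Let $\lambda=K+1$, and let $w$ be the least integer with $\lambda^w>S$. Then
$$\lambda^w\le\lambda S\qquad\text{and}\qquad w\le\log_2S+1 .$$
By the hypothesis on $s$, we have $s-1\ge n\cdot(2w+2)\cdot2\lambda$. We can therefore arrange lines into *levels* as follows. Level $0$ consists of line $s$. Each level $h=1,\dots,n$ consists of $2w+2$ *groups* of $2\lambda$ lines, all with smaller numbers than the lines of level $h-1$. Some lines may remain outside all levels.

The atoms $d_{i,\ell}$ and $j_{i,\tau}$ are the *atoms of line $i$*. A clause *mentions* line $i$ if it contains one of them, positively or negatively.

Define a random partial assignment $\rho$. In each group, independently and uniformly, choose one *active* line. Line $s$ is active too, and all other lines are inactive. Make $e_i$ true exactly for the active lines. Give all atoms of inactive lines independent uniform truth values.

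**Lemma 1.** *For some choice of $\rho$, every clause of the refutation that is not satisfied by $\rho$ mentions at most $w$ active lines.*

*Proof.* Fix a clause $C$. For a group $g$, define a random variable $Z_g$. It is $0$ if $\rho$ satisfies a literal of $C$ whose atom belongs to an inactive line of $g$. Otherwise it is $\lambda$ if $C$ mentions the active line of $g$, and $1$ if not.

Suppose that $C$ mentions $a\ge 0$ lines of $g$. Each of them that is inactive satisfies $C$ with probability at least $1/2$, independently of the others. Hence
$$\mathbb E[Z_g]\le\frac{a}{2\lambda}\cdot\lambda\cdot2^{-(a-1)}+2^{-a}=(a+1)2^{-a}\le1 .$$
The variables $Z_g$ are independent, so their product has expectation at most $1$.

If $\rho$ does not satisfy $C$, and $C$ mentions at least $w$ active lines other than $s$, then this product is at least $\lambda^w$. By Markov's inequality, this has probability at most $\lambda^{-w}<1/S$. A union bound gives a choice of $\rho$ for which it happens to no clause of the refutation. Counting line $s$ as well, we obtain the bound $w$. ∎

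Fix such a $\rho$. A *sketch* $\pi$ consists of a set $O$ of active lines, a justification $\tau_i\in J_i$ for each $i\in O$, and a *label* $W_i$ for each line that is in $O$ or is a premise of one of these justifications. We require the following.

- (S1) The label of a line of level $h$ is an assignment to $\{y_1,\dots,y_h\}$.
- (S2) If $i\in O$ has level $h<n$, then $\tau_i=(y_{h+1},p,q)$, where $p$ and $q$ are active lines of level $h+1$ with $W_p=W_i\cup\{\neg y_{h+1}\}$ and $W_q=W_i\cup\{y_{h+1}\}$.
- (S3) If $i\in O$ has level $n$, then $\tau_i$ is a number $k$ such that $W_i$ falsifies $C_k$.

A sketch assigns the atoms of the lines $i\in O$. It makes $j_{i,\tau}$ true exactly when $\tau=\tau_i$, and $d_{i,\ell}$ true exactly when $\overline\ell\in W_i$. The guards that it requires are recorded in the clause
$$\mathrm{req}(\pi)=\{\overline{\gamma_k}\mid \tau_i=k\text{ for some }i\in O,\ \gamma_k\neq\top\}.$$
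Restricting a sketch to a subset of $O$, and dropping the labels that are no longer needed, gives a sketch. This can only shrink $\mathrm{req}(\pi)$.

A sketch $\pi$ *fits* a clause $C$ of the refutation if

- $\rho$ does not satisfy $C$,
- $O$ is the set of active lines mentioned by $C$, and
- $\pi$ satisfies no literal of $C$.

In this case we call $C_X\cup\mathrm{req}(\pi)$ an *image* of $C$, where $C_X$ is the set of literals of $C$ over $X$. By Lemma 1, $|O|\le w$. So $\mathrm{req}(\pi)$ has at most $w$ members, taken from at most $K$ literals, and $C$ has at most $\lambda^w$ images.

**Lemma 2.** *Every image of a clause $C$ of the refutation can be derived in at most $K+1$ steps from $G\cup N(T)$ and the images of earlier clauses.*

*Proof.* Let $\pi$ fit $C$, and let $I=C_X\cup\mathrm{req}(\pi)$.

Suppose first that $C\in F_s$. If $C\in G$, then $I=C$. The clause $C$ cannot be of type (R6), because $\rho$ makes $e_s$ true and $W_s=\emptyset$.

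Let $C$ be of one of the types (R1)–(R5), for line $i$. Since $\rho$ does not satisfy $\neg e_i$, line $i$ is active, and so $i\in O$. Type (R1) is impossible, since $j_{i,\tau_i}$ is true. In the other types, the justification occurring in $C$ must be $\tau_i$.

- For (R2), $I$ contains $\gamma_k$ and $\overline{\gamma_k}$, so it is a tautology.
- Type (R3) is impossible. By (S3), $\overline\ell\in W_i$, so $d_{i,\ell}$ is true.
- Type (R4) is impossible. By (S2), the premises are active, so $\rho$ satisfies $C$.
- Type (R5) is impossible. Consider the clause for $p$, the other being symmetric. Line $p$ is active and mentioned, so $p\in O$. As $\pi$ does not satisfy $\neg d_{p,\ell}$, we have $\overline\ell\in W_p=W_i\cup\{\neg y\}$. Since $\ell\ne y$, we get $\overline\ell\in W_i$, so $d_{i,\ell}$ is true.

Suppose now that $C$ is the resolvent of two earlier clauses, its *parents*, on an atom $z$.

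*Case 1: $z\in X$.* For each parent, the restriction of $\pi$ to the active lines that it mentions fits it. The two resulting images are contained in $I\cup\{z\}$ and $I\cup\{\neg z\}$, so $I$ follows from them.

For the other cases we use the following observation.

> $(*)$ Let $\pi'$ be a sketch that equals or extends $\pi$, and suppose that $\rho$ or $\pi'$ assigns $z$. Then some parent has an image contained in $C_X\cup\mathrm{req}(\pi')$.

Indeed, take the parent whose literal on $z$ is false. All its other literals belong to $C$. So the restriction of $\pi'$ to the active lines that it mentions fits it.

*Case 2: $\rho$ or $\pi$ assigns $z$.* By $(*)$ with $\pi'=\pi$, the clause $I$ contains an earlier image.

In the remaining cases, $z$ is an atom of an active line $i\notin O$. We add $i$ to $O$. If $i$ has no label, then it is not a premise of any line of $O$, and we give it an arbitrary label satisfying (S1). It remains to choose $\tau_i$.

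*Case 3: $i$ has level $h<n$.* Each line of the original set $O$ accounts for at most two labeled lines of level $h+1$. So at most $2w$ of the $2w+2$ active lines of that level are labeled. Choose two unlabeled ones as $p$ and $q$, and define $\tau_i$, $W_p$ and $W_q$ by (S2). The resulting sketch $\pi'$ has $\mathrm{req}(\pi')=\mathrm{req}(\pi)$. By $(*)$, the clause $I$ contains an earlier image.

*Case 4: $i$ has level $n$.* Every $k$ such that $W_i$ falsifies $C_k$ gives a sketch with $\tau_i=k$. If one such $k$ has $\gamma_k=\top$, then by $(*)$ the clause $I$ contains an earlier image.

Otherwise $W_i$ is admissible. By $(*)$, for every $\gamma\in N(W_i)$ there is an earlier image contained in $I\cup\{\overline\gamma\}$. Start with the clause $I\cup N(W_i)$, which contains a member of $N(T)$, and use these images to remove the literals of $N(W_i)\setminus I$ one by one. This derives $I$ in at most $K+1$ steps. ∎

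We now derive all images of all clauses, in the order of the refutation. The empty sketch fits $\bot$, and the corresponding image is $\bot$. We thus obtain a refutation of $G\cup N(T)$ of length at most
$$S\cdot\lambda^w\cdot(K+1)\le(K+1)^2S^2 .$$
This completes the proof of Theorem 1. ∎

### 6.3 Proofs of Corollaries 1 and 2 and of Theorem 2

*Proof of Corollary 1.* If the run ends in $Ok(M)$, then $M$ extends to a model of $F_{t+K}$ by Proposition 1(b) and Theorem 1(a). This model is reached by Decide steps. If the run is rejecting, apply Proposition 1(a) and Theorem 1(b). ∎

*Proof of Corollary 2.* For the pair $(G_\Pi,T_\Pi)$, put
$$b=\|\Pi\|+|X|+1,\qquad s=4|Y|(K+1)(b+2)+1,\qquad F_\Pi=F_s .$$
Let $S=\mathrm{res}(F_\Pi)$ and $S'=\mathrm{res}(G_\Pi\cup N(T_\Pi))$. Theorem 1(c) applies whenever $S\le2^b$.

Statement (a) follows from Theorem 1(a) and Proposition 2. If $\Pi$ has a stable model, then $S'=\infty$ and hence $S>2^b$, which gives (c).

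Suppose that $\Pi$ has no stable model. By Theorem 1(b), $S$ is at most $S'$ times a polynomial in $\|\Pi\|$. Also $S'\le(K+1)^2S^2$. This follows from Theorem 1(c) if $S\le2^b$, and from $S'<2^{|X|+1}\le2^b$ otherwise. Proposition 1(a) and the bounds of Section 2.2 turn these two inequalities into (b). ∎

*Proof of Theorem 2.* Item 1 implies item 2, because $(G_\Pi,T_\Pi)$ is computable in polynomial time. Item 2 implies item 3 by Corollary 1, with $t$ the polynomial bound on the length of the runs.

To pass from item 3 to item 1, map a CNF formula $F$ to the following program $\Pi$. For each atom $a$, it has the rules $a\leftarrow\mathit{not}\ a'$ and $a'\leftarrow\mathit{not}\ a$, where $a'$ is new. For each clause $C$, it has a rule with empty head whose body consists of the complements of the literals of $C$.

Every clause of $F$ is a resolvent of two clauses of $G_\Pi$. So a short rejecting run for $F$ gives one for $\Pi$.

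If $F$ has a model, extend it to a model $M$ of $G_\Pi$ by giving each $a'$ the value opposite to $a$. For each atom $c$ of $\Pi$ that is false in $M$, the test $T_\Pi[M]$ contains $\neg v_c$. If $c$ is true, then its rule $r$ has a true body, and the test contains
$$\neg u_c\vee h_c\vee f_{r,\{c\}},\qquad \neg f_{r,\{c\}},\qquad\neg h_c\vee\neg u_c,\qquad\neg v_c\vee u_c .$$
These clauses yield $\neg v_c$. Resolving with $\bigvee_c v_c$ refutes the test in linearly many steps, and Proposition 1(b) gives a short accepting run. ∎

### 6.4 Proofs of Theorem 3 and Corollary 3

We show that short runs on $Q[n]$ and $Q[n+1]$ combine into a short proof that there is no bijection between their sets of new constants.

Let $D$ and $D'$ be sets of sizes $n$ and $n+1$, in either order. The formula $\mathrm{Bij}_n$ has the atoms $x_{ab}$ for $a\in D$ and $b\in D'$. For each element of $D$ or $D'$, it has one clause saying that the element has at least one partner, and binary clauses saying that it has at most one. We use the following theorem of Pitassi et al. (1993) and Krajíček et al. (1995); see also Urquhart and Fu (1996).

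**Theorem 4.** *For every Frege system and every depth $d$ there is $\varepsilon>0$ such that, for all large $n$, every refutation of $\mathrm{Bij}_n$ of depth $d$ has size at least $2^{n^\varepsilon}$.*

Fix $s$. Let $F$ and $F'$ be the formulas $F_s$ of the programs $Q[n]$ and $Q[n+1]$, in either order. Let $D$ and $D'$ be their respective sets of new constants.

We *name* each clause and each guarded clause by its type and the parameters in its definition. In the atoms $j_{i,k}$, we replace the number $k$ by the name of the guarded clause. A ground rule or atom contains at most $\kappa$ new constants. Hence each atom of $F$ or $F'$ contains at most $\kappa$ new constants, and each clause name contains at most $2\kappa$. A partial injection $\alpha$ from $D$ to $D'$ acts on literals and names by renaming new constants. It leaves line numbers and the constants of $Q$ unchanged.

**Lemma 3.** *Let $\alpha$ be defined on the new constants in the name of a clause $C$ of $F$. Then the renamed name denotes a clause $\alpha(C)$ of $F'$. If $\alpha$ is defined on the new constants of a literal $\ell$ over the atoms of $F$, then $\alpha(\ell)$ is a literal over the atoms of $F'$. If both hold, then $\ell\in C$ if and only if $\alpha(\ell)\in\alpha(C)$. The same is true with $F$ and $F'$ exchanged.*

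*Proof.* Consider a rule or an atom of one ground program, together with a substitution that produces it. Any injective renaming of its new constants extends to the at most $\kappa$ new constants used by this substitution, because $n\ge\kappa$. The extension preserves $=$ and $\neq$. So the renamed rule or atom belongs to the other ground program.

The definitions of $G_\Pi$, $T_\Pi$ and $\mathrm{Ref}_s$ refer to rules and atoms only through equality and through membership in heads, bodies and the sets $A$. In particular, Definition 2 uses no order on $Y$ or on the guarded clauses. These relations, and the families $\mathcal A(r)$, are preserved by injective renaming. ∎

**Lemma 4.** *There are absolute constants $c$ and $d$ with the following property. If $F$ has a refutation of length $S$ and $F'$ is satisfiable, then $\mathrm{Bij}_n$ has a Frege refutation of depth $d$ and size at most $(S\,\|F\|\,n^\kappa)^c$.*

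*Proof.* Fix a model $M'$ of $F'$ and a plain refutation of $F$. For a partial injection $\alpha$, let $[\alpha]$ be the conjunction of the atoms $x_{a\,\alpha(a)}$ over its domain.

For a literal $\ell$ over the atoms of $F$, let $\ell^*$ be the disjunction of all $[\alpha]$ such that the domain of $\alpha$ is the set of new constants of $\ell$, and $\alpha(\ell)$ is true in $M'$. For a clause $C$, let $C^*=\bigvee_{\ell\in C}\ell^*$. This is a DNF formula with at most $2\|F\|(n+1)^\kappa$ terms. We derive $C^*$ from $\mathrm{Bij}_n$ for every clause $C$ of the refutation. Since $\bot^*$ is the empty disjunction, this refutes $\mathrm{Bij}_n$.

*Extension step.* Let an element of $D$ or $D'$ be unmatched by $\alpha$. From $\mathrm{Bij}_n$ we can derive
$$[\alpha]\rightarrow\bigvee_{\alpha'}[\alpha'],$$
where $\alpha'$ ranges over the partial injections that extend $\alpha$ by a pair matching this element. To do so, take the clause saying that the element has a partner, and use the binary clauses to exclude the partners already matched by $\alpha$.

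*Clauses of $F$.* Let $C\in F$. At most $2\kappa$ rounds of extension steps give the disjunction of all $[\alpha]$ whose domain is the set of new constants in the name of $C$.

For each such $\alpha$, choose a literal $\ell'$ of $\alpha(C)$ that is true in $M'$. At most $\kappa$ further rounds replace $[\alpha]$ by a disjunction of terms $[\alpha']$, where $\alpha'$ extends $\alpha$ and its range contains the new constants of $\ell'$.

By Lemma 3 applied to the inverse of $\alpha'$, the literal $\ell=\alpha'^{-1}(\ell')$ belongs to $C$. The restriction of $\alpha'$ to the new constants of $\ell$ gives a term of $\ell^*$, so $[\alpha']$ implies $C^*$. Hence we obtain $C^*$.

*Resolvents.* Let $C$ be the resolvent of $C'$ and $C''$ on $z$. A term of $z^*$ and a term of $(\neg z)^*$ come from injections with the same domain. These injections differ, because $M'$ is consistent. So the two terms together contradict a binary clause of $\mathrm{Bij}_n$. Going through all pairs of terms, we derive $\neg(z^*\wedge(\neg z)^*)$. Then $C^*$ follows from $C'^*$ and $C''^*$.

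For each clause of the refutation we have considered $n^{O(\kappa)}$ cases. All formulas used are Boolean combinations, of fixed depth, of DNF formulas whose size is polynomial in $\|F\|$ and $n^\kappa$. This gives the stated depth and size. ∎

*Proof of Theorem 3.* By Propositions 1 and 2, all runs for one program are accepting and all runs for the other are rejecting. Suppose that each program has a run of length at most $t$.

Put $s=t+m$. Let $F'$ be the formula $F_s$ of the program that has a stable model, and $F$ that of the other program. By Proposition 1(b) and Theorem 1(a), $F'$ is satisfiable. By Proposition 1(a) and Theorem 1(b), $F$ has a refutation of length polynomial in $m$ and $t$. The size of $F$ is also polynomial in $m$ and $t$.

Lemma 4 and Theorem 4 now give
$$(t\,m\,n^\kappa)^{c'}\ge2^{n^\varepsilon}$$
for absolute constants $c'$ and $\varepsilon>0$, once $n$ exceeds an absolute constant. Take $\delta=\varepsilon/2$, and $n_0$ so large that also $n^\varepsilon/c'\ge n^\delta$ for $n\geq n_0$. ∎

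*Proof of Corollary 3.* Let $c_1,\dots,c_n$ name the vertices on one side of the graph. Let $Q$ consist of $P$, the facts $vertex(c_i)$, and rules with the heads $vertex(V)$, $edge(c_i,V)$ and $edge(V,c_i)$ whose bodies say that $V$ differs from every constant of $Q$.

Then $Q[n]$ and $Q[n+1]$ are the full instantiations of $P$ for $K_{n,n}$ and $K_{n,n+1}$. For $n\ge2$, the first graph has all three properties and the second has none. Since $P$ is fixed, $\kappa$ is constant and $m$ is polynomial in $n$. The claim follows from Theorem 3. ∎

## 7 Conclusions, Future and Related Work

We added learning to the clausal two-layer graph and showed that, as far as shortest runs are concerned, its test layer can be replaced by clauses. A two-layer refutation is, up to a polynomial, the same as a resolution refutation of one polynomial-size formula. The translation also respects the symmetries of a program. This is what allowed a lower bound for the pigeonhole principle to reach all order-free disjunctive encodings at once.

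Several questions remain. Our translation is large, and we do not know a branching heuristic that exploits it. The quadratic loss in Theorem 1(c) may be avoidable. It would also be useful to extend the graph to non-clausal layers, and to find a counterpart of Theorem 3 for programs with counting aggregates, which would need different hard instances.

**Related work.** Transition systems with learning are due to Nieuwenhuis et al. (2006). Lierler (2011) adapted them to non-disjunctive programs, and Lierler and Truszczynski (2011) proposed to compare such systems as proof systems. Giunchiglia et al. (2008), Järvisalo and Oikarinen (2008) and Gebser and Schaub (2013) compared ASP procedures and proved lower bounds for particular families of programs. Corollary 3 instead holds for every order-free encoding of a problem.

Lifschitz and Razborov (2006) showed, under a complexity assumption, that equivalent translations without new atoms cannot have polynomial size. Exact translations into SAT exist for head-cycle-free programs (Ben-Eliyahu and Dechter 1994) and for programs with small backdoors to normality (Fichte and Szeider 2015). These results restrict the programs. Our translation applies to all programs and gives up equisatisfiability only where the tests are hard. Guarded clauses and their nogoods resemble clause selection in QBF solving (Janota and Marques-Silva 2015).

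The closest technical work is in proof complexity. Pudlák (2003) refuted the refutation formula of a satisfiable CNF formula by following a satisfying assignment, and Theorem 1(b) is his argument with guards added. Theorem 2 is in the spirit of the reductions between canonical pairs in that paper and in Atserias and Bonet (2004).

Atserias and Müller (2020), using the relativization of Dantchev and Riis (2003), proved an exponential lower bound for the refutation formula of an unsatisfiable CNF formula. Our active lines and sketches adapt their restriction and their conditions. Arteche et al. (2025, 2026) extract a satisfying assignment from a short refutation of such a formula. In these results the tested formula is fixed. In Theorem 1(c) it depends on the atoms of an arbitrary formula $G$, and we extract a whole family of assignments together with a short refutation of $G$ from their nogoods.

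Finally, carrying a model along a supposed bijection, as in Lemma 4, is a classical idea for single propositional formulas; see, for example, Krajíček (2004). Theorem 1 makes it applicable to solvers with a test layer.
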